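# Two Loops Make Belief Diffusions Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief diffusions are the continuous-time limit of damped belief propagation. On a connected graph with at most one loop, they converge for all alphabets and potentials. We prove that on every other connected graph they are dynamically universal. Up to an arbitrarily small $C^r$ perturbation, every diffeomorphism of every closed manifold is the return map of a belief diffusion on an attracting invariant manifold. One model carries such an attractor for the flow and for all time steps up to a given $\lambda_0<1$, and the attractor survives perturbations of the potentials. The same holds for zero-field Ising models on square grids. There, the Bethe free energy can moreover have a single critical point, which is nonsingular and nearly exact, and which almost no trajectory reaches.

## I. INTRODUCTION

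Belief propagation (BP) estimates the marginals of a graphical model by searching for a critical point of the Bethe free energy [3]. The search may fail to converge, and the usual remedy is damping. Peltre [1, 2] takes this remedy to its limit: he views BP as an Euler scheme for a conservation law, called *belief diffusion*. His experiments on Ising grids show that shorter time steps remove many failures. He also relates the loss of stability of equilibria to a singular hypersurface, which requires several loops in the graph.

This raises a question about the differential equation itself. Once discretization is removed, how complicated can the dynamics of beliefs be, and how does the answer depend on the topology of the graph?

We show that only two cases occur. With at most one loop, belief diffusion is a contraction (theorem A). With two loops or more, it realizes a dense set of diffeomorphisms of every closed manifold, as return maps on robust attractors (theorem B). The theta and dumbbell graphs thus already carry chaotic attractors with any number of positive Lyapunov exponents, and these persist however small the time step.

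On a fixed graph this requires large alphabets. With binary variables it happens on square grids, in models whose statics are as simple as possible (theorem C). They have one equilibrium, which is nonsingular and approximates the true marginals and free energy to any prescribed accuracy. Uniqueness and accuracy of the Bethe solution therefore put no bound on the complexity of the dynamics.

### A. Related work

Convergence of BP on a single loop is due to Weiss [4], and theorem A is a routine damped version of his result. Heskes [5] showed that stable equilibria are local minima of the Bethe free energy. Mooij and Kappen [6] and Watanabe and Fukumizu [7] described linear stability through the non-backtracking matrix. It is known from this line of work that damping cannot stabilize every minimum; see also [8]. The set of equilibria has been studied further in [9, 10]. These works concern equilibria, and do not identify the other attractors.

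Chaos has been observed numerically in undamped recursions on Cayley trees [11] and in iterative decoding [12]. We know of no earlier proof of a chaotic attractor for continuous-time BP, nor of a realization theorem for it.

Realization theorems exist for competitive systems [13], recurrent neural networks [14] and the Euler equations [15]. As in [15], we combine approximation with structural stability. Unlike in [14], the couplings cannot be oriented, because each edge carries messages in both directions through the same potential. BP is in this respect close to a symmetric Hopfield network [16], which has a Lyapunov function [17].

Our construction borrows three ideas from neural computation. Delays can make symmetric networks oscillate [18]. Real numbers can be stored in the timing of spikes [19]. A single nonlinear node with delayed feedback can play many roles in succession [20]. The reduction to two loops uses Stallings' immersions of graphs [21].

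### B. Methods and Results

A long path acts on messages as a delay line. A strongly coupled tree carrying many weakly attached loops therefore behaves as one spin with memory, whose field obeys
$$y=k*\tanh(Gy).$$
The kernel $k$ is read from the couplings of the loops and can be chosen freely. We design it so that the times at which the spin flips carry out a prescribed computation. The order of these times supplies the orientation that the edges lack.

The sections are arranged as follows, with the two longest proofs in appendix.

- II. BELIEF DIFFUSIONS ON GRAPHS gives the equations and defines realization.
- III. A SPIN WITH MEMORY encodes a diffeomorphism in a scalar convolution equation.
- IV. COMBS obtains this equation from Ising models, and studies their equilibrium.
- V. IMMERSIONS transfers the dynamics to any graph with two loops.
- VI. CONVERGENCE AND UNIVERSALITY states and proves theorems A, B and C.

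### C. Notations

Graphs are finite and simple. The number of loops of $K$ is its first Betti number $b_1(K)$. An *arrow* is an oriented edge $e=(i\to j)$, with reverse $\bar e$. We write $e'\triangleright e$ when $e'$ ends where $e$ begins and $e'\neq\bar e$. A walk is *reduced* if consecutive arrows are so related.

A closed manifold is compact and without boundary. Distances in $C^r$ refer to fixed finite atlases. Convolution in time is denoted by $*$, and $\mathbb B$ is the open unit ball of $\ell^\infty$.

## II. BELIEF DIFFUSIONS ON GRAPHS

### A. Equations

A *model* on $K$ consists of finite alphabets $E_i$ and real potentials $h_i(x_i)$, $h_{ij}(x_i,x_j)$. Messages live in $\mathcal U=\prod_{i\to j}\mathbb R^{E_j}/\mathbb R$. For $e=(i\to j)$, the BP operator is
$$\mathcal B(u)_e(x_j)=\ln\sum_{x_i}\exp\Big(-h_{ij}(x_i,x_j)-h_i(x_i)+\sum_{e'\triangleright e}u_{e'}(x_i)\Big).\tag{1}$$
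The beliefs are
$$q_i\propto e^{-h_i+\sum_j u_{j\to i}},\qquad q_{ij}\propto q_i\,q_j\,e^{-h_{ij}-u_{i\to j}-u_{j\to i}}.$$
They determine $u$ smoothly, so statements on messages are also statements on beliefs.

In the notation of [1], the potentials $v=h-\delta u$ range over the homology class of $h$, up to constants. On graphs, the two fluxes of [1] induce the same isothermal diffusion of beliefs, namely
$$\dot u=\mathcal B(u)-u.\tag{2}$$
Its Euler scheme of step $\lambda\in(0,1]$ is damped BP, $u\mapsto(1-\lambda)u+\lambda\mathcal B(u)$. We let $\lambda=0$ stand for the flow. The evolution during time $t$ is written $\Psi_t$. When $\lambda>0$, only times corresponding to a whole number of steps are considered.

For a zero-field Ising model, $x_i=\pm1$, $h_i=0$ and $h_{ij}=-J_{ij}x_ix_j$. Writing $u_e(x)=u_ex$ and $\theta_e=\tanh J_e$, formula (1) becomes
$$\mathcal B(u)_e=\operatorname{artanh}(\theta_e\tanh Y_e),\qquad Y_e=\sum_{e'\triangleright e}u_{e'}.\tag{3}$$

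### B. Attracting manifolds

**Definition 1.** Let $\Psi$ be a $C^r$ map, $r\ge1$, from an open subset of a Banach space $V$ into $V$. Assume that it restricts to a diffeomorphism of a closed $C^r$ submanifold $\mathcal A$. Put
$$a_\perp=\lim_n\frac1n\ln\sup_{\mathcal A}\|D\Psi^n\|_\perp,\qquad a_\parallel=\max\Big(0,\ \lim_n\frac1n\ln\sup_{\mathcal A}\|D(\Psi|_{\mathcal A})^{-n}\|\Big),$$
where $\|\cdot\|_\perp$ is the norm of the map induced on $V/T\mathcal A$. We call $\mathcal A$ *$r$-attracting* if $a_\perp+r\,a_\parallel<0$.

We use the classical persistence theorem for normally hyperbolic manifolds [22], in its form for possibly non-invertible maps of Banach spaces [23, §14]; see also [24].

**Theorem 1.** *Let $\mathcal A$ be $r$-attracting for $\Psi$. Every map $\Psi'$ sufficiently $C^r$-close to $\Psi$ has an $r$-attracting manifold $\mathcal A'$. It is the image of an embedding of $\mathcal A$ which tends to the inclusion in $C^r$ as $\Psi'\to\Psi$. Moreover, $\mathcal A$ has a neighbourhood, independent of $\Psi'$, whose images under $\Psi'^n$ converge uniformly to $\mathcal A'$.*

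### C. Realization

Let $f$ be a diffeomorphism of a closed manifold $M$. Its suspension $M_f$ is the quotient of $M\times\mathbb R$ by $(x,s+1)\sim(fx,s)$. It carries the flow $\varphi_t(x,s)=(x,s+t)$.

**Definition 2.** A model *realizes $f$ to order $(r,\varepsilon)$ at step $\lambda$* if there are $T\ge1/\varepsilon$ and a $C^r$ embedding $\jmath:M_f\to\mathcal U$, with image $\mathcal A$, such that:

(a) $\mathcal A$ is invariant under every $\Psi_t$, and is $r$-attracting for one of them;

(b) for $0\le t\le T$, the map $\jmath^{-1}\Psi_t\,\jmath$ is within $\varepsilon$ of $\varphi_{t/T}$ in $C^r$;

(c) if $\lambda=0$, the flow on $\mathcal A$ has a global cross-section, whose return map is $C^r$-conjugate to a diffeomorphism of $M$ within $\varepsilon$ of $f$ in $C^r$.

By theorem 1, such an $\mathcal A$ attracts an open set of initial messages, and persists under small changes of the potentials.

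## III. A SPIN WITH MEMORY

Fix a smooth diffeomorphism $f$ of $M$, an integer $r\ge1$ and $\lambda_0<1$.

Embed $M$ in $\mathbb R^d$ and let $\pi$ be a smooth retraction of a tubular neighbourhood onto $M$. Then $M$ is $r$-attracting for $f\circ\pi$, with $a_\perp=-\infty$. Approximate $f\circ\pi$ in $C^r$ near $M$ by a trigonometric polynomial $F:\mathbb R^d\to\mathbb R^d$.

By theorem 1, $F$ has an $r$-attracting manifold $M'$. The restriction $g=F|_{M'}$, read on $M$ through $\pi$, is as close to $f$ as we wish. A small isotopy from the identity to $f^{-1}g$ identifies $M_g$ with $M_f$ so that their flows are $C^r$-close for bounded times. It therefore suffices to realize $g$ with arbitrary precision, and $F$ is now fixed.

### A. Programs

We first write the iteration of $F$ as a recursion involving only differences.

**Lemma 3.** *There are an even integer $m>2d+2$ and smooth Lipschitz functions $\kappa_{n,j}$, for $1\le j<m$ and $m$-periodic in $n\in\mathbb Z$, such that*
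$$\mathcal E_n(\xi)=\sum_{j=1}^{m-1}\kappa_{n,j}(\xi_n-\xi_{n-j})$$
*satisfies $\partial\mathcal E_n/\partial\xi_n\ge2/3$ and has the following property. Call $\xi_{im}$ the* clock *and $x^{(i)}=(\xi_{im+a}-\xi_{im})_{1\le a\le d}$ the* register *of period $i$. For $im+d<n\le(i+1)m+d$, the equations $\mathcal E_n=0$ determine $\xi_n-\xi_{im}$ as a smooth function of $x^{(i)}$, and they give*
$$\xi_{(i+1)m}=\xi_{im},\qquad x^{(i+1)}=F(x^{(i)}).$$

*Proof.* The coordinates of $F$ are linear combinations of sines of affine forms. So $F(x)$ can be computed by a list $z_0,\dots,z_{m-1}$ which begins with $(0,x)$ and ends with $(0,F(x))$, where each $z_a$ with $a>d$ is either an affine function of earlier terms or $\frac14\sin z_b$ with $b<a$. Padding makes $m$ even and large. For $n=im+a$, read $z_a$ as $\xi_n-\xi_{im}$.

For $0\le a\le d$, take $\mathcal E_n=\xi_n-\xi_{n-d-1}$. This copies the end of the previous period.

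For an affine step $z_a=w+\sum_b w_bz_b$, take
$$\mathcal E_n=\sum_bw_b(z_a-z_b)+\Big(1-\sum_bw_b\Big)(z_a-z_0)-w.$$

For a sine step, let $\psi=\frac14\sin\circ\,(\mathrm{id}-\frac14\sin)^{-1}$, so that $|\psi'|\le1/3$. Take $\mathcal E_n=(z_a-z_0)-\psi(z_b-z_a)$.

In each case $\mathcal E_n$ has slope at least $2/3$ in $\xi_n$, and it vanishes at the intended value. ∎

Each $x\in M'$ has a complete $g$-orbit, hence gives a solution $\xi(x)$ of all the equations $\mathcal E_n=0$ with $\xi_0=0$ and $x^{(0)}=x$. Fix $R>1+\sup_{x,n}|\xi_n(x)|$.

### B. The kernel

The number $\xi_n$ will be the deviation of the $n$-th flip from a nominal time $s_n$. If the differences $s_n-s_{n'}$ are distinct enough, each ordered pair of flips probes its own part of the kernel. That part can then be shaped after the corresponding $\kappa_{n,j}$.

**Proposition 4.** *There are increasing times $s_n$, with $s_0=0$ and $s_{n+m}=s_n+1$, a number $\alpha>0$ and a function $W\in C_c^\infty((0,3))$ with the following properties. Given $\xi$ with all $|\xi_n|\le R$, put*
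$$t_n=s_n+\alpha\xi_n,\qquad y_\xi(t)=\sum_{n\in\mathbb Z}(-1)^nW(t-t_n).$$

*(i) The function $y_\xi$ has one zero near each $s_n$ and no other. This zero is simple, is crossed in the direction $(-1)^n$, and equals $t_n$ if and only if $\mathcal E_n(\xi)=0$.*

*(ii) The gap $t_n-t_{n-1}$ determines $n$ modulo $m$.*

*(iii) One has $\int e^{-st}W(t)\,dt>0$ for some $s>0$.*

The proof is in appendix A. Set $k=W'/2$, so that $\int k=0$, and fix $\sigma>0$ such that $W$ is supported in $[\sigma,3-\sigma]$.

If a function $y$ changes sign exactly at times $t_n$, in the directions $(-1)^n$, integration by parts gives
$$k*\operatorname{sign}y=\sum_n(-1)^nW(\cdot-t_n).\tag{4}$$
Hence $y_x:=y_{\xi(x)}$ solves $y=k*\operatorname{sign}y$ for every $x\in M'$, and $y_{gx}(t)=y_x(t+1)$.

### C. Histories

Let $\mathcal X=C^{r+1}([-4,0])$. The *window* at time $\tau$ of a function $y$ is the restriction of $y(\tau+\cdot)$ to $[-4,0]$. Let $\mathcal N\subset\mathcal X$ be the set of all windows of all the $y_x$.

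Fix a smooth function $\chi$, equal to $0$ near $(-\infty,-1]$ and to $1$ near $[0,\infty)$. Given $y\in\mathcal X$ and a gain $G\in(0,\infty]$, define $\hat y$ on $[-4,\infty)$ by
$$\hat y=(1-\chi)\,y+\chi\cdot\big(k*\tanh G\hat y\big),\tag{5}$$
where $\tanh G\hat y$ means $\operatorname{sign}\hat y$ when $G=\infty$. This determines $\hat y$ by steps of length $\sigma$. The cutoff only serves to avoid a jump at time $0$. Let $S^G_\tau y$ be the window of $\hat y$ at time $\tau$.

**Proposition 5.** *The set $\mathcal N$ is a $C^r$-embedded copy of $M_g$, on which $S^\infty_\tau$ is the suspension flow. It has a bounded neighbourhood $U$ on which, for $\tau\in[16,18]$, the map $S^\infty_\tau$ is $C^{r+1}$ and $S^G_\tau\to S^\infty_\tau$ in $C^r$ as $G\to\infty$, uniformly in $\tau$. Moreover $\mathcal N$ is $r$-attracting for $S^\infty_{16}$.*

*Proof.* By the implicit function theorem, a simple zero is a $C^{r+1}$ function of $y\in C^{r+1}$. By proposition 4(ii), the zeros in a window can be labelled modulo $m$. They then give the phase and the register. So the natural map $M_g\to\mathcal N$ is injective and has local $C^r$ left inverses, hence is an embedding.

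Consider $y\mapsto k*\operatorname{sign}y$, from $C^{r+1}([-4,18])$ to $C^{r+1}([-1,18])$. By (4), this map is $C^{r+1}$ near any function with simple zeros. Now write
$$\tanh Gy=\int\operatorname{sign}(y-c)\,\frac{G\,dc}{2\cosh^2Gc},$$
and split the integral with a fixed smooth cutoff equal to $1$ near $c=0$. After convolution with $k$, the inner part is a mollification of the previous map, so it converges to that map in $C^r$. The outer part is $k*\rho_G(y)$, for a scalar function $\rho_G$ tending to $0$ with all its derivatives.

On $[-4,18]$, equation (5) is solved by a fixed finite number of Picard iterations from any seed. Near a point of $\mathcal N$, take the corresponding translate of $y_x$ as seed. Smoothness and convergence follow by composition, and by compactness of $\mathcal N$.

It remains to compute the rates. Let $y$ be close to the window of $y_x$ at a time $s\in[0,1]$, and let $G=\infty$. On any given bounded interval, the zeros of $\hat y$ have the form $s_n+\alpha\xi_n-s$, with $\xi$ close to $\xi(x)$. By (4) and proposition 4(i), $\mathcal E_n(\xi)=0$ for $n\ge2m$.

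The window at an integer time $\tau\ge16$ depends only on the periods $i\ge\tau-8$. Lemma 3 therefore gives a local factorization
$$S^\infty_\tau=\mathcal J\circ(F^{\tau-10}\times\mathrm{id})\circ\mathcal R.$$
Here $\mathcal R$ reads the register and clock of period $2$, and $\mathcal J$ builds a window from those of period $\tau-8$. Their derivatives are bounded independently of $\tau$, and $\mathcal J$ sends $M'\times\mathbb R$ into $\mathcal N$. Since $(S^\infty_{16})^n=S^\infty_{16n}$, the rates $a_\perp$ and $a_\parallel$ of $\mathcal N$ are at most $16$ times those of $M'$ under $F$. ∎

## IV. COMBS

### A. The slow limit

**Definition 6.** A *family of combs* is a sequence of graphs, indexed by large integers $N$, of the following form. Let $H$ be an integer with $H\asymp N^{2/3}$, and let $T=NH$. For each integer $n$ with $\sigma\le n/N\le3$, there is a cycle of length $nH+O(1)$, called a *tooth*, with a marked vertex $o_n$, its *root*. The teeth are disjoint. The roots are the leaves of a tree, the *hub*, which meets the teeth nowhere else, and $\operatorname{dist}(o_n,o_{n'})=O(|n-n'|)$.

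Given a finite gain $G$, we put a zero-field Ising model on the comb. The two edges of tooth $n$ at its root are *weak*, with
$$\theta=N^{-1/2}\qquad\text{and}\qquad\theta=\tfrac12Gk(n/N)\,N^{-1/2}.$$
Their product is $c_n=Gk(n/N)/(2N)$. All other edges are *strong*, with $\theta=\vartheta$ close to $1$. The limit $\vartheta=1$ makes sense in (3), where it gives $\mathcal B(u)_e=Y_e$.

A weak arrow leaving a root is a *port*, and one entering a root is a *return*. Write $c_q=c_n$ for a port $q$ of tooth $n$, and $q^*$ for the other port of that tooth. A signal leaving by $q$ goes around the tooth and through the hub. It enters the field $Y_p$ of every port $p\ne q^*$ after
$$\ell(q,p)=nH+\operatorname{dist}(o_n,o_{n'})+O(1)$$
arrows, where $n'$ is the tooth of $p$. We set $\ell(q,q^*)=\ell(q,q)$, and fix one port $p_0$.

In the next two propositions, time is measured in units of $T$. The first compares spaces $\mathcal U$ of growing dimension with a single Banach space.

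**Proposition 7.** *Fix $G<\infty$ and $\varepsilon'>0$. Let $N$ be large, and then $\vartheta<1$ close to $1$. For every $\lambda\in[0,\lambda_0]$, there are a smooth open map $P:\mathcal X\times\ell^\infty\to\mathcal U$ and smooth maps $\Xi_\tau:\mathcal U\to\mathcal X\times\ell^\infty$, for $\tau\in[16,18]$, such that:*

*(i) $P\,\Xi_\tau=\Psi_\tau$ and $\Xi_{\tau+s}=\Xi_\tau\Psi_s$;*

*(ii) the first component of $\Xi_\tau(u)$ is the window at time $\tau$ of $k*\tanh Y_{p_0}$, along the trajectory starting from $u$;*

*(iii) on $U\times\mathbb B$, the map $\Xi_\tau P$ is within $\varepsilon'$ of $(y,w)\mapsto(S^G_\tau y,0)$ in $C^r$.*

The proof is in appendix B.

### B. The attractor

**Proposition 8.** *Fix a family of combs and $\varepsilon>0$. Let $G$ be large, then $N$ large, then $\vartheta<1$ close to $1$. The Ising model on the comb realizes $g$ to order $(r,\varepsilon)$ at every step $\lambda\in[0,\lambda_0]$, with time scale $T=NH$.*

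*Proof.* By propositions 5 and 7, the maps $\hat\Psi_\tau=\Xi_\tau P$ are as close as we wish to $(S^\infty_\tau,0)$ in $C^r$, uniformly in $\tau$ and $\lambda$. Let $\tau_0$ be the first allowed time not smaller than $16$. It tends to $16$ as $N\to\infty$, and $S^\infty_{\tau_0}\to S^\infty_{16}$ in $C^r$ because $k$ is smooth.

Apply theorem 1 to the fixed map $(S^\infty_{16},0)$ and the manifold $\mathcal N\times0$. It gives an $r$-attracting manifold $\hat{\mathcal A}$ for $\hat\Psi_{\tau_0}$. This manifold is $C^r$-close to $\mathcal N\times0$, and attracts a fixed neighbourhood $\mathcal V$ of it.

Put $\mathcal A=P(\hat{\mathcal A})$. Since $\Xi_{\tau_0}P$ is a diffeomorphism of $\hat{\mathcal A}$, the restriction of $P$ to $\hat{\mathcal A}$ is an embedding. We have $\Psi_{\tau_0}\mathcal A=\mathcal A$, and the identity
$$\Psi_{\tau_0}^n=P\,\hat\Psi_{\tau_0}^{n-1}\,\Xi_{\tau_0}$$
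shows that $\mathcal A$ is $r$-attracting for $\Psi_{\tau_0}$.

Let $0\le s\le1$. Then $\Psi_s\mathcal A=P\hat\Psi_{\tau_0+s}\hat{\mathcal A}$ lies in $P(\mathcal V)$, because $S^\infty_{\tau_0+s}$ preserves $\mathcal N$. This set equals its own image under $\Psi_{\tau_0}$. It thus lies in $P\hat\Psi_{\tau_0}^n(\mathcal V)$ for all $n$, and so in $\mathcal A$. This proves (a).

It follows from proposition 7(i) that $\hat\Psi_{\tau_0+s}$ preserves $\hat{\mathcal A}$, and that $P$ conjugates it there to $\Psi_{\tau_0+s}$. These restrictions are $C^r$-close to $\varphi_{\tau_0+s}$. Composing with the inverse of the restriction for $s=0$ gives (b).

Let $\lambda=0$. Projection to $\mathcal X$ embeds $\hat{\mathcal A}$ as a manifold $\mathcal N'$ that is $C^r$-close to $\mathcal N$. By proposition 7(ii), the flow acts on $\mathcal N'$ by translation of windows. The windows having a clock zero at time $-3$ therefore form a global cross-section $\Sigma'$. It is $C^r$-close to the corresponding section of $\mathcal N$, a copy of $M'$.

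Let $x^{(0)}$ and $x^{(1)}$ be the registers read after the clock zeros near $-3$ and $-2$. They are fixed $C^{r+1}$ functions on an open subset of $\mathcal X$. Hence $\pi x^{(0)}:\Sigma'\to M$ is a diffeomorphism. It conjugates the return map to $(\pi x^{(1)})(\pi x^{(0)})^{-1}$, which is $C^r$-close to $g$ read on $M$. This proves (c). ∎

### C. The equilibrium

Equilibria do not see delays. They only feel the total mass of the kernel, which is zero.

**Proposition 9.** *Let $G$ be large, then $N$ large, then $\vartheta<1$ close to $1$. The only fixed point of $\mathcal B$ on the comb is $u=0$. The matrix $D\mathcal B(0)$ does not have the eigenvalue $1$, and it has a real eigenvalue greater than $1$.*

*Proof.* First let $\vartheta=1$. At a fixed point, the return fed by the port $q$ carries $b_q=\operatorname{artanh}(c_q\tanh Y_q)$, and $Y_p=Y-b_{p^*}$ with $Y=\sum_qb_q$.

Let $\mu=\max_p|Y_p|$. Then $b_q=O(\mu/N)$, so $b_q=c_q\tanh Y+O(\mu/N^2)$. As $\int k=0$, we have $\sum_qc_q=O(1/N)$. Thus $Y=O(\mu/N)$, and $\mu=O(\mu/N)$. For large $N$ this forces $\mu=0$, hence $u=0$. The same estimates apply to the linearized equations, so $1$ is not an eigenvalue.

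By proposition 4(iii), there is $s>0$ such that $G\int e^{-st}k(t)\,dt>2$ for large $G$. Put $z=e^{-s/T}$. The arrows other than ports form an acyclic system for $\triangleright$, and eliminating them gives
$$\det(1-zD\mathcal B(0))=\det(1-Q),\qquad Q_{pq}=c_q\,z^{\ell(q,p)}\,\mathbf 1_{p\ne q^*}.$$
Write $Q=\mathbf 1a^{\mathsf T}+E$, where $a_q=c_qe^{-sn/N}$ for a port $q$ of tooth $n$. Then $\|a\|_1=O(1)$, and $E$ has norm $o(1)$ on $\ell^\infty$. Therefore
$$\det(1-Q)=\det(1-E)\Big(1-G\int e^{-st}k(t)\,dt+o(1)\Big)<0.$$
The determinant equals $1$ at $z=0$, so it has a root in $(0,1)$. The inverse of this root is the required eigenvalue.

Both spectral statements persist for $\vartheta$ close to $1$. All fixed points lie in a compact set independent of $\vartheta$, since weak messages are bounded and the strong arrows form an acyclic system. Uniqueness thus persists as well, by compactness and the implicit function theorem. ∎

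## V. IMMERSIONS

An *immersion* $\phi:\tilde K\to K$ is a map of graphs that sends edges to edges and is injective on the edges at each vertex [21]. A lift of a walk is then determined by any one of its vertices. We call $\phi$ *separating* if, for some $D$, no reduced walk of length $D$ in $K$ has two lifts.

### A. Folding a model

A zero-field Ising model on $\tilde K$ defines a model on $K$. Take $E_i=\{\pm1\}^{\phi^{-1}(i)}$ and $h_i=0$, and let $h_{ij}$ be the sum of the potentials of the edges above $ij$.

For $e=(i\to j)$, expand $u_e$ in the monomials $x_A=\prod_{a\in A}x_a$, with $\varnothing\ne A\subseteq\phi^{-1}(j)$. Let $\mathcal L\subseteq\mathcal U$ be spanned by the coordinates $(e,\{a\})$ such that $a$ is the endpoint of a lift of $e$. This is the space of messages of $\tilde K$.

**Proposition 10.** *The subspace $\mathcal L$ is invariant, and carries the belief diffusion of $\tilde K$ and its Euler schemes. If $\phi$ is separating, then along trajectories in $\mathcal L$ the map induced by $D\Psi_t$ on $\mathcal U/\mathcal L$ has norm $O((1+t)^De^{-t})$, for every $\lambda\in[0,1)$.*

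*Proof.* The lifts of $e=(i\to j)$ form a partial matching between $\phi^{-1}(i)$ and $\phi^{-1}(j)$. For $u\in\mathcal L$, the summand of (1) is a product over the spins above $i$. Summing them separately gives (3) on each lift. This proves the first claim.

At such a point $u$, the derivative of $\mathcal B_e$ with respect to $u_{e'}$, for $e'\triangleright e$, is a conditional expectation given $x_j$. Under it, the spins above $i$ are independent, and each depends only on its partner above $j$, if it has one. So $x_A$ is sent to a combination of monomials $x_{A'}$, where $A'$ consists of partners of elements of $A$.

Consider a product of $D$ derivatives of $\mathcal B$, taken at arbitrary points of $\mathcal L$. A nonzero coefficient requires a chain $(e_0,A_0),\dots,(e_D,A_D)$ of such transitions. Tracing an element of $A_D$ backwards gives a lift of the reduced walk $e_1\cdots e_D$. By separation, $A_D$ has only one element, so $(e_D,A_D)$ is a coordinate of $\mathcal L$. The product therefore vanishes on $\mathcal U/\mathcal L$.

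On this quotient, the variational equation reads $\dot z=-z+D\mathcal B(u(t))z$, with $D\mathcal B$ bounded. Its expansion in powers of $D\mathcal B$ stops before order $D$, which gives the estimate. For $\lambda>0$, expand the product of the matrices $(1-\lambda)+\lambda D\mathcal B$ and use $(1-\lambda)^{t/\lambda}\le e^{-t}$. ∎

**Corollary 11.** *Let $\tilde K$ be the comb of proposition 8, possibly with isolated vertices added, and let $\phi:\tilde K\to K$ be a separating immersion. For large $N$, the conclusion of proposition 8 holds for the folded model on $K$.*

*Proof.* Only normal attraction needs checking. The normal bundle of $\mathcal A$ in $\mathcal U$ has the normal bundle in $\mathcal L$ as an invariant subbundle, with quotient $\mathcal U/\mathcal L$. Its rate $a_\perp$ is at most the larger of the two rates.

For the evolution during time $\tau_0T$, the rate on the quotient is at most $-16T$. The rate $a_\parallel$ stays bounded as $N\to\infty$, because this evolution is conjugate on $\mathcal A$ to a map $C^1$-close to $\varphi_{16}$. So $a_\perp+r\,a_\parallel<0$ for large $N$. ∎

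### B. Two loops

**Proposition 12.** *If $K$ is connected and $b_1(K)\ge2$, some family of combs admits separating immersions into $K$.*

*Proof.* Delete leaves from $K$ repeatedly. The remaining graph is connected, has minimum degree at least $2$, and is not a cycle. In such a graph, any arrow can be joined to any other by a reduced walk [25].

Choose in it an oriented simple cycle $\mathfrak c$, based at a vertex $o$ where a third edge is attached. Let $e_1,e_2,e_3$ be three arrows leaving $o$, with $e_3$ not on $\mathfrak c$. Take $H\asymp N^{2/3}$ divisible by the length $|\mathfrak c|$.

To build the hub, take a path with one vertex for each tooth, in the order of $n$, and join that vertex to $o_n$. Label the half-edges at each vertex of this tree by distinct elements of $\{1,2,3\}$, using $3$ at the roots. Send every vertex to $o$. Subdivide an edge with labels $a,b$, and map it onto a fixed reduced walk that begins with $e_a$ and ends with $\bar e_b$.

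Map tooth $n$ onto a reduced walk of the form
$$\omega_1\cdot\bar e_3\,\mathfrak c^{\,nH/|\mathfrak c|}\,e_3\cdot\omega_2,$$
where the fixed walks $\omega_1$ and $\omega_2$ respectively begin with $e_1$ and end with $\bar e_2$. This defines a family of combs together with immersions.

Call *run* of tooth $n$ the segment mapped onto the power of $\mathfrak c$. We claim that, for large $N$, the walk $\bar e_3\,\mathfrak c^{\,nH/|\mathfrak c|}e_3$ has only one lift.

The complement of the runs is a tree of diameter $O(N)$, whereas $nH\ge\sigma T\gg N$. So the middle part of any lift contains an edge of some run. The vertices of that run have degree two, and the run is flanked by edges above $e_3$. The middle part of the lift is also flanked by such edges and contains none, so it is the whole run. Its length identifies the tooth, and the orientation of $\mathfrak c$ fixes its direction. This proves the claim, and the same holds for the reversed walk.

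A reduced walk in the comb stays in the hub for at most $O(N)$ steps at a time, and must go all the way around any tooth it enters. So every such walk of length $10T$ contains a whole run with its two flanking edges. Two walks of this length with the same image agree there, hence everywhere. ∎

## VI. CONVERGENCE AND UNIVERSALITY

### A. The dichotomy

**Theorem A.** *Let $K$ be connected with $b_1(K)\le1$. For every model on $K$ and every $\lambda\in[0,1]$, all trajectories converge exponentially to a unique equilibrium.*

*Proof.* Equip $\mathbb R^{E_j}/\mathbb R$ with the oscillation norm. By Birkhoff's contraction theorem [26], there is $\kappa<1$ such that
$$\|\mathcal B(u)_e-\mathcal B(u')_e\|\le\kappa\sum_{e'\triangleright e}\|u_{e'}-u'_{e'}\|.$$
The only nontrivial strong components of the relation $\triangleright$ are the two orientations of the loop, if there is one. Its matrix $A$ thus has spectral radius at most $1$.

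For $\kappa<\kappa'<1$, the positive vector $\omega=\sum_n(\kappa A/\kappa')^n\mathbf 1$ satisfies $\kappa A\omega\le\kappa'\omega$. So $\mathcal B$ is a $\kappa'$-contraction for the norm $\max_e\|u_e\|/\omega_e$. An Euler step contracts by $1-\lambda(1-\kappa')$, and the flow by $e^{-(1-\kappa')t}$. ∎

**Theorem B.** *Let $K$ be connected with $b_1(K)\ge2$. Let $f$ be a smooth diffeomorphism of a closed manifold, and let $r\ge1$, $\varepsilon>0$ and $\lambda_0<1$. There is a model on $K$, with finite alphabets and finite potentials, that realizes $f$ to order $(r,\varepsilon)$ at every step $\lambda\in[0,\lambda_0]$.*

*Proof.* Section III reduces the problem to realizing $g$. Take the combs of proposition 12, and apply proposition 8 and corollary 11. ∎

### B. Ising grids

**Theorem C.** *Let $f,r,\varepsilon,\lambda_0$ be as in theorem B. There is a nearest-neighbour, zero-field Ising model on a finite square grid with the following properties.*

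*(i) It realizes $f$ to order $(r,\varepsilon)$ at every step $\lambda\in[0,\lambda_0]$.*

*(ii) Its Bethe free energy has a single critical point, at which the linearization of (2) is invertible. There, the vertex beliefs are exact. The edge beliefs and the total free energy are within $\varepsilon$ of their true values.*

*(iii) For every $\lambda\in[0,1)$, the initial messages whose trajectory converges form a set of Lebesgue measure zero.*

*Proof.* Take $H$ even. Draw tooth $n$ as the boundary of the rectangle with columns $2n,2n+1$ and rows $1,\dots,nH/2$. Join its root $(2n,1)$ to $(2n,0)$, and join the latter vertices along row $0$. This is a family of combs.

Give zero coupling to the other edges of a square grid containing the comb. The inclusion is a separating immersion, so corollary 11 gives (i).

Critical points of the Bethe free energy correspond to fixed points of $\mathcal B$ [1, 3]. On the added edges $\mathcal B$ vanishes identically, so proposition 9 also holds on the grid. The vertex beliefs at $u=0$ are uniform, as are the true marginals.

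Let $c'_n$ be the product of the $\theta_e$ around tooth $n$. The even subgraphs of the comb are the unions of teeth. The high-temperature expansion therefore gives
$$Z/Z_{\rm Bethe}=\prod_n(1+c'_n).$$
This tends to $1$ as $\vartheta\to1$ and then $N\to\infty$, since $\sum c_n$ and $\sum c_n^2$ tend to $0$.

The Bethe correlation on an edge is $\theta_e$. The true correlation is $\theta_e$ on the hub, and $0=\theta_e$ on the added edges. On tooth $n$, it is $(\theta_e+\prod_{e'\ne e}\theta_{e'})/(1+c'_n)$, with the product taken over that tooth. This equals $\theta_e+O(N^{-1/2})$, which proves (ii).

A convergent trajectory must tend to $0$. By proposition 9, the linearization there has an expanding direction for every $\lambda$. The trajectories that stay near $0$ lie in a centre-stable manifold of positive codimension [22].

It remains to check that preimages of null sets are null. For the flow this is clear. An Euler step is real-analytic, and its derivative tends to $1-\lambda$ times the identity as all messages tend to $+\infty$. Its Jacobian is thus nonzero almost everywhere, which suffices. This proves (iii). ∎

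### C. Consequences

**Corollary 13.** *Let $n\ge1$. On every connected graph with at least two loops, there are alphabets and a nonempty open set of potentials for which belief diffusion has an attractor carrying an Anosov flow. This attractor has dense periodic orbits, positive entropy and $n$ positive Lyapunov exponents. The same holds for binary variables on some square grid.*

*Proof.* Apply theorems B and C to a hyperbolic toral automorphism with $n$ expanding directions. Every $C^1$-close diffeomorphism is Anosov and topologically conjugate to it. Openness follows from theorem 1. ∎

For steps $0<\lambda\le\lambda_0$, the same model keeps $n$ uniformly expanding directions on its attractor. This follows from definition 2(b) and the persistence of invariant cone fields.

More generally, every nonempty $C^r$-open class of diffeomorphisms is represented among the return maps of belief diffusions. If $f$ is the time-one map of a vector field $X$ on $M$, its suspension is the flow of $X+\partial_s$ on $M\times S^1$. Every smooth flow on a closed manifold is thus approximated as well, together with a clock.

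## VII. CONCLUSION

The threshold of two loops separates contraction from arbitrary smooth dynamics. The mechanism is delay: equilibria depend on the total feedback through the loops, whereas trajectories depend on when that feedback arrives. This is why the attractors of theorem C coexist with a single nonsingular equilibrium. A convergence guarantee for (2) must use more than the uniqueness and accuracy of the Bethe solution.

The models are large and specially designed, and we make no claim about typical ones. Their attractors have open basins but are not shown to be global. The alphabets of theorem B grow with the target and the precision, and uniqueness of the equilibrium is proved only in theorem C. It remains open to classify the graphs on which all *binary* diffusions converge, and to find the corresponding threshold for the Bethe-Kikuchi diffusions of [1] on hypergraphs.

## APPENDIX A. CONSTRUCTION OF THE KERNEL

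*Proof of proposition 4.* Choose $0=s_0<\dots<s_{m-1}<1$ so that:

- the differences $s_n-s_{n'}$, for $0\le n,n'<m$ and $n\ne n'$, are distinct modulo $1$;
- $\sum_{n=0}^{m-1}(-1)^ne^{-2\pi ijs_n}\ne0$ for every integer $j\ne0$.

Both conditions hold for almost every choice. Extend by $s_{n+m}=s_n+1$.

**A periodic solution.** Since $m$ is even, $\prod_{n=0}^{m-1}\sin\pi(t-s_n)$ is a $1$-periodic trigonometric polynomial. It takes both signs, so its product with a suitable positive trigonometric polynomial has mean zero. Up to sign, this product is a function $y_0$ whose zeros are the $s_n$, with $(-1)^ny_0'(s_n)>0$.

Dividing Fourier coefficients gives a real trigonometric polynomial $Q$ with $\sum_{n=0}^{m-1}(-1)^nQ(t-s_n)=y_0(t)$. Multiply $Q$ by a function in $C_c^\infty((1,3))$ whose integer translates sum to $1$. The result $W_0$ satisfies
$$\sum_{n\in\mathbb Z}(-1)^nW_0(t-s_n)=y_0(t).\tag{6}$$

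**Writing the program.** The lags $\Lambda_{n,j}=s_n-s_{n-j}$, for $j\ge1$, form a discrete set. Choose $\beta_0>0$ so that distinct lags, and $0$, are at least $4\beta_0$ apart. A lag smaller than $1$ determines $j<m$ and $n$ modulo $m$. Put $\kappa_{n,j}=0$ for $j\ge m$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Let $\alpha\ll\beta\ll\beta_0$. For $|\zeta|<\beta$, write $\chi_0$ for $\chi_0(\zeta/\beta)$ and define
$$W(\Lambda_{n,j}+\zeta)=(1-\chi_0)\,W_0(\Lambda_{n,j}+\zeta)+\chi_0\Big[W_0(\Lambda_{n,j})+(-1)^j\alpha\,\kappa_{n,j}(\zeta/\alpha)\Big].$$
Let $W=W_0$ elsewhere. This is consistent by the choice of the $s_n$, and $W\in C_c^\infty((0,3))$ for small $\beta$. We have $|W-W_0|=O(\beta)$, and the Lipschitz constant of $W$ is bounded independently of $\alpha\le\beta$.

**Locating the zeros.** Let $|\xi_n|\le R$ and $\alpha R\le\beta/4$. We distinguish three ranges.

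At distance at least $\beta_0$ from all the $s_n$, we have $y_\xi=y_0+O(\beta)$. So $y_\xi$ has the sign of $y_0$ when $\beta$ is small.

For $\beta/4\le|\zeta|\le\beta_0$, equation (6) and $y_0(s_n)=0$ give
$$(-1)^ny_\xi(s_n+\zeta)=(1-\chi_0)(-1)^ny_0(s_n+\zeta)+\chi_0\,\alpha\sum_j\kappa_{n,j}(\zeta/\alpha)+O(\alpha).$$
Up to $O(\alpha)$, the right side is a convex combination of two numbers which have the sign of $\zeta$ and size at least a constant times $\beta$. For the second number, this uses the slope bound of lemma 3. So the right side has the sign of $\zeta$ when $\alpha\ll\beta$.

For $|\zeta|\le\beta/4$, all the cutoffs involved equal $1$. The constants $W_0(\Lambda_{n,j})$ cancel by (6), leaving exactly
$$(-1)^ny_\xi(s_n+\zeta)=\alpha\sum_j\kappa_{n,j}(\zeta/\alpha-\xi_{n-j}).$$
This has slope at least $2/3$ in $\zeta$, and equals $\alpha\,\mathcal E_n(\xi)$ at $\zeta=\alpha\xi_n$. Property (i) follows.

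Property (ii) holds because the $m$ gaps $\Lambda_{n,1}$ are at least $4\beta_0$ apart, while each is perturbed by at most $\beta/2$.

Finally, add to $W$ a nonzero nonnegative bump supported in $(\beta_0,2\beta_0)$. It changes $y_\xi$ only away from the third range, and by terms having the sign of $y_\xi$. So (i) still holds. The bump lies strictly to the left of the rest of the support, so it dominates the Laplace transform for large $s$. This gives (iii). ∎

## APPENDIX B. THE SLOW LIMIT

*Proof of proposition 7.* Until the last step we take $\vartheta=1$. Constants may depend on $G$, $k$, $\lambda_0$ and the family of combs, but not on $N$ or $\lambda$. The symbol $o(1)$ refers to $N\to\infty$, and is uniform in $\lambda$ and in the data.

When $\lambda>0$, signals are step functions and the formulas are read at grid times. Sampling a function with bounded derivative on that grid costs $o(1)$.

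**Step 1: delay lines.** In this step, time is at first not rescaled. Let $\nu_t$ be a Poisson process of rate $1$ if $\lambda=0$. Otherwise, let it count the successes in $\lfloor t/\lambda\rfloor$ independent trials of probability $\lambda$.

A chain of $\ell$ arrows, each relaxing towards the previous one, convolves its input with the probability density
$$\gamma_\ell(t)=\mathbb P(\nu_t=\ell-1).$$
The $\ell$-th arrival time of $\nu$ has mean $\ell$ and variance at most $\ell$. So $\gamma_\ell$ is concentrated on $\ell+O(\sqrt\ell)$. Writing $\{a\le\nu_t<b\}$ in terms of arrival times also gives
$$\Big\|\sum_{a<\ell\le b}\gamma_\ell-\mathbf 1_{[a,b)}\Big\|_1\le2\sqrt b.\tag{7}$$

The difference $\gamma_\ell-\gamma_{\ell+1}$ is the derivative, or the difference quotient, of the unimodal function $\gamma_{\ell+1}$. Hence
$$\|\gamma_\ell-\gamma_{\ell+1}\|_1=2\sup_t\mathbb P(\nu_t=\ell)=O(\ell^{-1/2}).\tag{8}$$
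This is where $\lambda_0<1$ is used.

Divide the teeth into $O(\sqrt N)$ *blocks* of at most $\sqrt N$ consecutive indices. For a block $\mathsf b$, let $I_{\mathsf b}$ be the union of its intervals $[n/N,(n+1)/N)$. From now on, measure time in units of $T$, keeping each $\gamma_\ell$ a probability density. We claim that, uniformly in the port $p$,
$$\sum_{\mathsf b}\Big\|\sum_{q\in\mathsf b}c_q\gamma_{\ell(q,p)}-Gk\,\mathbf 1_{I_{\mathsf b}}\Big\|_1=O(N^{-1/6}).\tag{9}$$

Within a block, $\ell(q,p)=nH+\ell_0+O(\sqrt N)$, where $\ell_0=O(N)$ depends only on $\mathsf b$ and $p$. We make three replacements.

- By (8), replace $\gamma_{\ell(q,p)}$ with the average of the $\gamma_\ell$ over $nH+\ell_0<\ell\le(n+1)H+\ell_0$. The total error is $O(H/\sqrt T)$.
- Freeze $k$ on each block. The total error is $O(N^{-1/2})$.
- Apply (7) and remove the shift $\ell_0$. The error is $O((N+\sqrt T)/T)$ per block.

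Since $H\asymp N^{2/3}$ and $T\asymp N^{5/3}$, this proves (9).

**Step 2: the open network.** Treat the fields $Y_p$ that drive the ports as free inputs, and the sums $\sum_{e\triangleright p}u_e$ as outputs. The system is then acyclic. We allow complex inputs in the strip $|\operatorname{Im}Y|\le1$, where $\tanh$ is bounded and Lipschitz.

Assign weights to the arrows:

- $\omega_e=N^{-1/2}$ for ports and for strong arrows of the teeth;
- $\omega_e=1/N$ for returns;
- $\omega_e=\sum_{e'\triangleright e}\omega_{e'}$ for arrows of the hub.

Use the norm $\|u\|=\max_e|u_e|/\omega_e$. The weights feeding any one output sum to $O(1)$.

In the variables $u_e/\omega_e$, each strong arrow relaxes towards a convex combination of its predecessors. A port relaxes towards a bounded Lipschitz function of its input. A return relaxes towards a function of its predecessor which vanishes at $0$ and is Lipschitz on bounded sets, uniformly in large $N$. Every path contains at most one return, and at most $3T+O(N)$ arrows.

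For initial states in a bounded set, these remarks and step 1 give three facts.

(O1) States and outputs stay bounded. They are Lipschitz in the initial state and in the inputs, for the supremum norm.

(O2) Changing the state at time $t-4$ changes the state and the outputs at time $t$ by $o(1)$.

(O3) Starting from the zero state at time $t_0$, the output at $p$ is
$$\sum_qc_q\int_{t_0}^t\gamma_{\ell(q,p)}(t-s)\tanh Y_q(s)\,ds+O(1/N).$$

For (O3), the message sent by a port is $\theta_q\tanh Y_q+O(N^{-3/2})$. The return acts linearly up to $O(N^{-2})$. Each of the $O(N)$ ports thus contributes an error $O(N^{-2})$. Including the term $q=p^*$ costs another $O(1/N)$.

**Step 3: the maps.** For $y\in\mathcal X$, let $\iota(y)$ be the state at time $0$ of the open network, started from zero at time $-4$ with all inputs equal to $G\hat y$. Here $\hat y$ is given by (5).

Identify $\mathcal U$ isometrically with the first coordinates of $\ell^\infty$, and let $\mathrm{pr}$ be the projection onto them. For a small $\eta>0$, define
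$$P(y,w)=\iota(y)+\eta\,\mathrm{pr}(w),\qquad\Xi_\tau(u)=\Big(y',\ \frac{\Psi_\tau u-\iota(y')}{\eta}\Big),$$
where $y'$ is the window at time $\tau$ of $\tilde y=k*\tanh Y_{p_0}$, along the trajectory of $u$. The map $P$ is open, and (i) and (ii) hold by construction.

We prove (iii) by a uniform estimate on a complex neighbourhood. Choose $\varrho>0$, depending on $G$, so that $\hat y$ is holomorphic in $y$ on the complex $\varrho$-neighbourhood of $U$, with $|\operatorname{Im}G\hat y|\le1/2$ up to time $18$. Take $y$ in this neighbourhood and a complex $w$ with $\|w\|<2$. Run the closed network from $P(y,w)$.

**Step 4: tracking.** Extend each $Y_p$ to $[-4,0)$ by $G\hat y$, and put
$$\Delta(t)=\sup_{s\le t}\max_p|Y_p(s)-G\hat y(s)|.$$
As long as the fields stay in the strip, (O1) and (O3) give, for $t\ge0$,
$$Y_p(t)=\sum_qc_q\int_{-4}^t\gamma_{\ell(q,p)}(t-s)\tanh Y_q(s)\,ds+O(\eta)+o(1).$$
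By (5) and (9), $G\hat y$ satisfies the same equation. The densities involved have mass $o(1)$ on $[0,\sigma/2]$. Subtracting therefore gives
$$\Delta(t)\le C\Delta(t-\sigma/2)+C\eta+o(1).$$

After a bounded number of iterations, $\Delta(18)\le C'\eta+o(1)$. For small $\eta$ and large $N$ this is less than $1/4$, so the fields never leave the strip. Since $k$ is smooth,
$$\|y'-S^G_\tau y\|_{\mathcal X}\le C''\eta+o(1).\tag{10}$$

**Step 5: forgetting the perturbation.** By (O2) and (O3), for $t\ge4$,
$$Y_p(t)=\sum_qc_q\int_{t-4}^t\gamma_{\ell(q,p)}(t-s)\tanh Y_q(s)\,ds+o(1).\tag{11}$$
There is no longer an error of order $\eta$. We use (11) three times.

First, if $p$ and $p'$ are in the same block, then $\ell(q,p)-\ell(q,p')=O(\sqrt N)$. By (8), their fields agree up to $o(1)$ for $t\ge4$. Let $Y_{\mathsf b}$ be one of the fields of block $\mathsf b$.

Next, for $t\ge8$, equations (9) and (11) give
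$$Y_p=G\sum_{\mathsf b}(k\mathbf 1_{I_{\mathsf b}})*\tanh Y_{\mathsf b}+o(1).$$
The right side does not depend on $p$, so all the fields agree up to $o(1)$.

Finally, for $t\ge12$, we obtain $Y_p=G\tilde y+o(1)$ for every $p$.

It follows that $\tilde y=k*\tanh G\tilde y+o(1)$ for $t\ge15$. For $\tau\ge16$, solving (5) by steps then gives $\widehat{y'}=y'+o(1)$ on $[-4,0]$. In particular $G\widehat{y'}$ lies in the strip there.

On $[\tau-4,\tau]$, the fields $Y_p$ thus agree up to $o(1)$ with the inputs defining $\iota(y')$. By (O1) and (O2),
$$\|\Psi_\tau P(y,w)-\iota(y')\|=o(1).\tag{12}$$

**Step 6: derivatives and finite couplings.** The map $\Xi_\tau P-(S^G_\tau,0)$ is holomorphic on the complex domain of step 3. By (10) and (12), it is bounded there by $C''\eta+o(1)/\eta$.

Cauchy's estimates bound its derivatives of order at most $r$ on $U\times\mathbb B$ by a constant multiple of this quantity. The constant depends only on $r$ and $\varrho$. Choosing $\eta$ small and then $N$ large gives (iii) for $\vartheta=1$, with $\varepsilon'/2$ in place of $\varepsilon'$.

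Now fix $\eta$ and $N$, and keep $\iota$ and $P$ unchanged. As $\vartheta\to1$, the function $\operatorname{artanh}(\vartheta\tanh Y)$ tends to $Y$ with all its derivatives, locally uniformly on $\mathbb R$. The set $P(U\times\mathbb B)$ is bounded in the finite-dimensional space $\mathcal U$. By Gronwall's inequality and its discrete version, the maps $\Xi_\tau$ converge in $C^r$ on this set, uniformly in $\tau$ and $\lambda$. So (iii) holds for all $\vartheta<1$ close enough to $1$. ∎
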